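# Consistency of the Unsupervised MSE Requires Only Five Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The unsupervised mean squared error (uMSE) of Marcos Morales et al. estimates the error of a denoiser from three noisy references. Its main guarantee is consistency: the estimator is unbiased, and its variance over $n$ pixels is of order $1/n$. The existing analysis expands fourth powers of the noise to obtain this rate, and sixth powers to obtain asymptotic normality. We give a proof that needs neither expansion. At each pixel, the estimation error is a difference of two independent terms, dominated pointwise by three squares and by two squares. This yields the variance constant $3^2+2^2=13$, in place of the constant $14$ in the original proof. The same five squares give asymptotic normality with moments of any order above four. We also show that the constant $1$ printed in the original statement is too small, and determine the optimal one.

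## 1. Introduction

The mean squared error (MSE) of a denoiser is defined through a clean signal, which many imaging experiments cannot supply. Marcos Morales et al. (2023), cited below as [MM], showed that three independent noisy references can take its place. They proved that the resulting estimator, the uMSE, is unbiased, consistent and asymptotically normal.

Their central result is the consistency theorem [MM, Theorem 4.2]. If $\alpha$ bounds the fourth moments of the noise and the fourth power of the entrywise denoising error, their proof bounds the variance of the uMSE by $14\alpha/n$. The printed statement has $\alpha/n$, which is false unless $\alpha$ is enlarged (Section 5). The proof expands two fourth powers into seven moment terms and estimates them separately. Asymptotic normality then takes a second, ten-term expansion, whose terms must be expanded again.

In this work, we replace both computations by a pointwise comparison with a sum of squares, made *before* taking expectations. Bounding a moment then amounts to counting the squares. Mixed moments and the skewness of the noise do not enter, and one count serves for every exponent.

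Our contributions are (1) a decomposition of the estimation error that is dominated by five squares (Section 3), (2) a proof of consistency in a few lines, with a smaller constant, which also delivers asymptotic normality under a weaker moment assumption (Section 4 and Appendix A), and (3) the optimal constant, together with examples showing which clarifications the original statements need (Section 5). The consistency proof is contained entirely in Sections 3.2, A.1 and A.2.

## 2. Background and Related Work

**Noisy references.** Noise2Noise (Lehtinen et al., 2018) exploits the fact that replacing a clean target by an independent noisy copy shifts the expected squared loss by a constant. Tachella and Davies (2026) survey this principle and its statistical history. Oliveira et al. (2021, Proposition 1) use a related identity for risk estimation. Our proof of unbiasedness is this standard calculation.

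**Existing analysis of the uMSE.** The estimator, the noise model and the four guarantees in Section 4 originate in [MM]. A later application to microscopy (Crozier et al., 2024) refers back to that paper for the theory, and we know of no other proof. We keep its reduction to a single pixel by independence, and its use of second moments to bound variances. Our contribution is to eliminate the expansions behind its Lemmas E.2 and E.5.

**Moment inequalities.** Our only lemma for consistency is the classical power-mean, or $c_r$, inequality. Bounds of this type for sample variances are known. For instance, one in Vary et al. (2026, Appendix A.2) specializes to our second-moment bound on the correction term. The exact variance of that term, which consistency does not require, is classical (Cramér, 1946, Section 27.4) and also appears in [MM]. The extremal distributions for the optimal constant are the two-point laws that give equality in Pearson's inequality between skewness and kurtosis.

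**Central limit theorems.** The analysis in [MM] invokes Lyapunov's theorem. We include the short textbook argument with characteristic functions (Billingsley, 1995, Sections 26–27). The only limit theorem we cite is Lévy's continuity theorem: if the characteristic functions of a sequence of random variables converge pointwise to that of $\tilde X$, then the sequence converges in distribution to $\tilde X$.

## 3. The Unsupervised Metrics And Their Error

### 3.1. The Unsupervised Metrics

Fix a clean signal $x\in\mathbb R^n$ and a denoised estimate $f(y)\in\mathbb R^n$. As in [MM], both are deterministic, and a tilde indicates a random quantity. Write

$$
e_i:=x_i-f(y)_i,\qquad \mathrm{MSE}:=\frac1n\sum_{i=1}^n e_i^2,\qquad \mathrm{PSNR}:=10\log_{10}\frac{M^2}{\mathrm{MSE}},
$$

where $M>0$ is a fixed peak value.

**Definition 3.1** (Unsupervised metrics, [MM]). For noisy references $\tilde a,\tilde b,\tilde c\in\mathbb R^n$, set

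$$
\widetilde{\mathrm{uMSE}}:=\frac1n\sum_{i=1}^n\left[(\tilde a_i-f(y)_i)^2-\frac{(\tilde b_i-\tilde c_i)^2}{2}\right].
$$

When this is positive, set $\widetilde{\mathrm{uPSNR}}:=10\log_{10}\big(M^2/\widetilde{\mathrm{uMSE}}\big)$.

### 3.2. Five Squares

Denote the noise in the references by $\tilde w:=\tilde a-x$, $\tilde v:=\tilde b-x$ and $\tilde u:=\tilde c-x$. Since $\tilde a_i-f(y)_i=\tilde w_i+e_i$,

$$
\widetilde{\mathrm{uMSE}}-\mathrm{MSE}=\frac1n\sum_{i=1}^n(\tilde P_i-\tilde Q_i),
\qquad
\tilde P_i:=\tilde w_i^2+2e_i\tilde w_i,\quad
\tilde Q_i:=\frac{(\tilde v_i-\tilde u_i)^2}{2}.
\tag{1}
$$

The inequality $2|st|\le s^2+t^2$ gives

$$
|\tilde P_i|\le \tilde w_i^2+\tilde w_i^2+e_i^2,
\qquad
|\tilde Q_i|\le \tilde v_i^2+\tilde u_i^2 .
\tag{2}
$$

It matters that $e_i^2$ is cancelled first. Dominating $(\tilde w_i+e_i)^2$ itself would take four squares instead of three, and would lead to the constant $20$, which is weaker than that of [MM].

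## 4. Statistical Properties of the Metrics

The signal, the estimate and the noise distributions may all change with $n$. The constants $\alpha$, $\eta$ and $p$ below do not.

**Noise Model.** The following conditions are in force in all the results.

**Condition 1 (independence):** The $3n$ variables $\tilde w_i,\tilde v_i,\tilde u_i$ are independent.

**Condition 2 (centered noise):** Each of them has mean zero.

**Condition 3 (matched variances):** For each $i$, the variables $\tilde w_i,\tilde v_i,\tilde u_i$ have the same finite variance $\sigma_i^2$.

Condition 3 is not listed separately in [MM], but it is part of the model there. A single symbol $\mu_i^{[k]}$ denotes the $k$th central moment of all three references, and the proofs use equality of the variances. We do not need the higher moments to match.

We measure the size of the noise and of the denoising error by

$$
m_k:=\max_{1\le i\le n}\max\left\{\mathbb E|\tilde w_i|^k,\ \mathbb E|\tilde v_i|^k,\ \mathbb E|\tilde u_i|^k,\ |e_i|^k\right\}.
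$$

**Theoretical Guarantees.** The results are numbered as in [MM]. The first holds because the two terms in (1) have the same mean.

**Theorem 4.1** (The uMSE has no bias, proof in Section A.1). *We have $\mathbb E[\widetilde{\mathrm{uMSE}}]=\mathrm{MSE}$.*

Counting the squares in (2) then gives the main theorem.

**Theorem 4.2** (The uMSE converges to the MSE, proof in Section A.2). *If $m_4\le\alpha$, then*

$$
\mathbb E\left[\big(\widetilde{\mathrm{uMSE}}-\mathrm{MSE}\big)^2\right]=\operatorname{Var}\big[\widetilde{\mathrm{uMSE}}\big]\le\frac{13\alpha}{n}.
$$

*In particular, $\widetilde{\mathrm{uMSE}}-\mathrm{MSE}\to0$ in mean square and in probability as $n\to\infty$.*

The hypothesis in [MM] is $\max_i\max\{\mu_i^{[4]},\mu_i^{[3]}\gamma,\gamma^4\}\le\alpha$, with $\gamma:=\max_i|e_i|$. This implies $m_4\le\alpha$, so Theorem 4.2 contains the result proved there. It also gives the printed bound if $\alpha$ is read as a constant that may be enlarged.

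Consistency passes to the uPSNR provided that the MSE stays far enough from the singularity of the logarithm.

**Corollary 4.3** (The uPSNR converges to the PSNR, proof in Section A.3). *Suppose that $m_4\le\alpha$ and $\sqrt n\,\mathrm{MSE}\to\infty$, as happens when the MSE is bounded away from zero. Then the uPSNR is defined with probability tending to one, and $\widetilde{\mathrm{uPSNR}}-\mathrm{PSNR}\to0$ in probability.*

To describe the fluctuations, let $\tilde Z$ be a standard Gaussian and put

$$
\tilde S_n:=\sqrt n\,\big(\widetilde{\mathrm{uMSE}}-\mathrm{MSE}\big),\qquad
s_n^2:=\operatorname{Var}[\tilde S_n],\qquad
\bar\mu_n:=\frac1{2n}\sum_{i=1}^n\mathbb E\big[\tilde v_i^4+\tilde u_i^4\big].
$$

**Theorem 4.4** (The uMSE has Gaussian fluctuations, proof in Section A.4). *Suppose that $m_{2p}\le\eta$ for some $p\in(2,3]$.*

1. *For every bounded continuous function $h$, we have $\mathbb E[h(\tilde S_n)]-\mathbb E[h(s_n\tilde Z)]\to0$.*
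2. *If $n^{1-2/p}\bar\mu_n\to\infty$, as happens when the noise variances are bounded away from zero, then $\tilde S_n/s_n$ converges in distribution to $\tilde Z$.*

The sixth-moment assumption of [MM] is the case $p=3$, and part 1 needs nothing further. In that case the condition in part 2 is $\bar\mu_n^{3/2}\sqrt n\to\infty$. The last step of the proof in [MM] tacitly relies on such a lower bound on the noise.

## 5. Sharpness of the Guarantees

This section is not needed for the proofs of the results above. A *random sign* takes the values $\pm1$ with equal probability. If the three noise variables at pixel $i$ are random signs, then

$$
\tilde P_i-\tilde Q_i=2e_i\tilde w_i+\tilde v_i\tilde u_i .
$$

**The variances must match.** If $\tilde w=0$ and the entries of $\tilde v$ and $\tilde u$ are random signs, then Conditions 1 and 2 hold, but the uMSE has bias $-1$.

**The uPSNR needs a lower bound on the MSE.** Use random signs everywhere, with $e_1=1$ and all other $e_i=0$. Then $\mathrm{MSE}=1/n$ and $s_n\ge1$. By Theorem 4.4, the uMSE is negative with probability tending to $1/2$.

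**Standardization needs a lower bound on the noise.** Take $e=0$, random signs at the first pixel, and no noise elsewhere. Then $\tilde S_n/s_n=\tilde v_1\tilde u_1$ is a random sign for every $n$.

**The constant cannot be one.** Use random signs everywhere, with all $e_i=1$. The hypothesis of [MM] holds with $\alpha=1$, yet the variance of the uMSE is $5/n$. The next result identifies the best possible constant.

**Theorem 5.1** (The optimal constant, proof in Section A.5). *The smallest constant that can replace $13$ in Theorem 4.2 is*

$$
C_*:=\max_{0\le r\le1}g(r),\qquad g(r):=\left(\sqrt{1-r^2}+2\sqrt r\right)^2+\frac{1+r^2}{2},
$$

*and $6.5<C_*\le7$. For every $n$, it is attained by identically distributed references that satisfy the hypothesis of [MM].*

## 6. Conclusion And Open Questions

The upper bounds behind the consistency and asymptotic normality of the uMSE all follow from the two pointwise inequalities in (2). These inequalities make no assumption about the noise, so they remain available in other models. Two questions that we do not address are:

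- How to center the decomposition (1) when the references have correlated noise with unknown covariance.
- How to remove the bias that arises when the references come from slightly different clean signals, a question raised in [MM] for spatial subsampling.

## References

Billingsley, P. *Probability and Measure*, 3rd edition. Wiley, 1995.

Cramér, H. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

Crozier, P. A., et al. Atomic resolution observations of nanoparticle surface dynamics and instabilities enabled by artificial intelligence. arXiv:2407.17669, 2024.

Lehtinen, J., Munkberg, J., Hasselgren, J., Laine, S., Karras, T., Aittala, M., and Aila, T. Noise2Noise: Learning image restoration without clean data. In *ICML*, 2018.

[MM] Marcos Morales, A., Leibovich, M., Mohan, S., Vincent, J. L., Haluai, P., Tan, M., Crozier, P., and Fernandez-Granda, C. Evaluating unsupervised denoising requires unsupervised metrics. In *ICML*, PMLR 202:23937–23957, 2023. arXiv:2210.05553.

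Oliveira, N. L., Lei, J., and Tibshirani, R. J. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447, 2021.

Tachella, J. and Davies, M. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.

Vary, S., Mousavi-Hosseini, A., and Grosse, R. Efficient and accurate causal validation of training data attribution. arXiv:2611.19451, 2026.

## A. Proofs

### A.1. Proof of Theorem 4.1

Conditions 1–3 give $\mathbb E[\tilde P_i]=\sigma_i^2$ and $\mathbb E[\tilde Q_i]=\tfrac12\operatorname{Var}[\tilde v_i-\tilde u_i]=\sigma_i^2$. Every summand in (1) therefore has mean zero. ∎

### A.2. Proof of Theorem 4.2

The following lemma turns a count of squares into a moment bound. Its variables may be dependent, repeated or constant.

**Lemma A.1.** *Let $p\ge1$. If $|\tilde X|\le\tilde z_1^2+\dots+\tilde z_k^2$ and $\mathbb E|\tilde z_j|^{2p}\le m$ for all $j$, then $\mathbb E|\tilde X|^p\le k^pm$.*

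*Proof.* By convexity, $|\tilde X/k|^p\le\frac1k\sum_j|\tilde z_j|^{2p}$. Take expectations. ∎

Apply the lemma to (2) with $p=2$. Since the $2n$ variables $\tilde P_i,\tilde Q_i$ are independent,

$$
\operatorname{Var}\big[\widetilde{\mathrm{uMSE}}\big]
\le\frac1{n^2}\sum_{i=1}^n\left(\mathbb E[\tilde P_i^2]+\mathbb E[\tilde Q_i^2]\right)
\le\frac{(3^2+2^2)\,\alpha}{n}.
$$

By Theorem 4.1, this variance is the mean square of $\widetilde{\mathrm{uMSE}}-\mathrm{MSE}$. Chebyshev's inequality gives convergence in probability. ∎

### A.3. Proof of Corollary 4.3

By Theorem 4.2, the ratio $\tilde R:=\widetilde{\mathrm{uMSE}}/\mathrm{MSE}$ satisfies

$$
\mathbb E\big[(\tilde R-1)^2\big]\le\frac{13\alpha}{n\,\mathrm{MSE}^2}\to0 .
$$

Hence $\tilde R\to1$ in probability. On the event $\tilde R>0$, whose probability tends to one, $\widetilde{\mathrm{uPSNR}}-\mathrm{PSNR}=-10\log_{10}\tilde R$. The claim follows from continuity of the logarithm at $1$. ∎

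### A.4. Proof of Theorem 4.4

Let $\tilde D_j:=\tilde P_j-\tilde Q_j$, $\tau_j^2:=\mathbb E[\tilde D_j^2]$ and $K:=5^p\eta$. By (2), $|\tilde D_j|$ is at most a sum of five squares. Jensen's inequality and Lemma A.1 give

$$
\tau_j^p\le\mathbb E|\tilde D_j|^p\le K. \tag{3}
$$

The rest is the standard argument. For real $\theta$, Taylor's theorem bounds both

$$
\left|\exp(\mathrm i\theta)-1-\mathrm i\theta+\theta^2/2\right|
\qquad\text{and}\qquad
\left|\exp(-\theta^2/2)-1+\theta^2/2\right|
$$

by $\min\{\theta^2,|\theta|^3\}\le|\theta|^p$. Use the first bound at $\theta=t\tilde D_j/\sqrt n$ and take expectations. Use the second at $\theta=t\tau_j/\sqrt n$. Since $\mathbb E[\tilde D_j]=0$, the polynomial parts agree, and (3) yields

$$
\left|\mathbb E\exp\big(\mathrm it\tilde D_j/\sqrt n\big)-\exp\big(-t^2\tau_j^2/(2n)\big)\right|\le2K|t|^pn^{-p/2}.
$$

For complex numbers of modulus at most one, telescoping gives $|\prod_jz_j-\prod_jz_j'|\le\sum_j|z_j-z_j'|$. The $\tilde D_j$ are independent, $\tilde S_n=n^{-1/2}\sum_j\tilde D_j$ and $s_n^2=\frac1n\sum_j\tau_j^2$. Therefore, for every real $t$,

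$$
\left|\mathbb E\exp(\mathrm it\tilde S_n)-\exp(-t^2s_n^2/2)\right|\le2K|t|^pn^{1-p/2}. \tag{4}
$$

**Part 1.** By (3), $s_n\le K^{1/p}$. Every subsequence thus has a further subsequence on which $s_n$ converges to some $s\ge0$. Along it, (4) and Lévy's continuity theorem show that $\tilde S_n$ converges in distribution to $s\tilde Z$, as does $s_n\tilde Z$. So $\mathbb E[h(\tilde S_n)]-\mathbb E[h(s_n\tilde Z)]$ tends to zero along a further subsequence of every subsequence, and hence along the whole sequence.

**Part 2.** The three terms of $\tilde Q_j=\tfrac12\tilde v_j^2+\tfrac12\tilde u_j^2-\tilde v_j\tilde u_j$ are uncorrelated, because $\tilde v_j$ and $\tilde u_j$ are independent and centered. Adding their variances gives

$$
\operatorname{Var}[\tilde Q_j]=\tfrac14\,\mathbb E\big[\tilde v_j^4+\tilde u_j^4\big]+\tfrac12\sigma_j^4. \tag{5}
$$

By independence $\tau_j^2\ge\operatorname{Var}[\tilde Q_j]$, so $s_n^2\ge\bar\mu_n/2$, which is positive for large $n$. Replacing $t$ by $t/s_n$ turns the right side of (4) into

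$$
2K|t|^p\big(n^{1-2/p}s_n^2\big)^{-p/2},
$$

which tends to zero. Lévy's continuity theorem completes the proof. ∎

### A.5. Proof of Theorem 5.1

The case $\alpha=0$ is trivial. Otherwise, divide the noise and the errors by $\alpha^{1/4}$, so that $\alpha=1$.

**Upper bound.** Fix $i$ and put $r:=\sigma_i^2$, which lies in $[0,1]$ by Jensen's inequality. The triangle inequality for standard deviations gives

$$
\sqrt{\operatorname{Var}[\tilde P_i]}\le\sqrt{\operatorname{Var}[\tilde w_i^2]}+2|e_i|\sigma_i\le\sqrt{1-r^2}+2\sqrt r .
$$

By (5), which needs only fourth moments, $\operatorname{Var}[\tilde Q_i]\le(1+r^2)/2$. Thus $\operatorname{Var}[\tilde P_i-\tilde Q_i]\le g(r)$, and $\operatorname{Var}[\widetilde{\mathrm{uMSE}}]\le C_*/n$.

**Equality.** Let $r$ maximize $g$. Since $g(0)<g(1)$, we have $r>0$. Put $\lambda:=\sqrt{(1-r^2)/r}$. The two roots of $z^2=\lambda z+r$ have opposite signs, so they support a distribution with mean zero. Give every noise variable this distribution, and take all $e_i=1$. The identity $\tilde w_i^2=\lambda\tilde w_i+r$ yields

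$$
\mathbb E[\tilde w_i^2]=r,\qquad
\mathbb E[\tilde w_i^3]=\lambda r\in[0,1],\qquad
\mathbb E[\tilde w_i^4]=\lambda^2r+r^2=1 .
$$

The hypothesis of [MM] therefore holds with $\alpha=1$. Moreover $\tilde P_i=(\lambda+2)\tilde w_i+r$, so by (5),

$$
\operatorname{Var}[\tilde P_i-\tilde Q_i]=(\lambda+2)^2r+\frac{1+r^2}{2}=g(r)=C_* .
$$

**Size of the constant.** For the lower bound,

$$
g(4/5)=\left(\frac35+\frac4{\sqrt5}\right)^2+\frac{41}{50}>6.5 .
$$

For the upper bound, the inequality $(s+2t)^2\le3s^2+6t^2$ shows that for all $r\in[0,1]$,

$$
g(r)\le3(1-r^2)+6r+\frac{1+r^2}{2}=7-\frac{(1-r)(7-5r)}{2}\le7 . \qquad ∎
$$
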